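# Counting Normal and Disjunctive Logic Programs up to Strong and Uniform Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Ferraris showed that the propositional programs on $n$ atoms, with disjunction and negation in the head, fall into $2^{(1+o(1))3^n}$ classes of strong equivalence. We ask how many of these classes contain a normal program, and how many a disjunctive one. The binary logarithms of the two numbers are asymptotic to $\frac32\cdot 3^n/\sqrt{\pi n}$ and $\sqrt3\cdot 3^n/\sqrt{\pi n}$. The first formula remains valid for heads of up to $k\ge1$ literals if and only if $k=o(\sqrt n)$. Modulo uniform equivalence, the logarithm is asymptotic to $\frac{3\sqrt3}{2\pi}\cdot 3^n/n$ for both kinds of program, and choice rules increase it by a factor of order $\sqrt n$.

## 1 Introduction

The language of answer set programming has grown mainly through the heads of its rules, which first held one atom, then disjunctions, and then negated atoms. Each step adds expressive power. For example, no normal program is strongly equivalent to the fact $a\vee b$ (Turner 2003), and the resulting classes of programs have model-theoretic characterizations (Eiter et al. 2013). Cabalar and Ferraris (2007) proved that the last step already captures all propositional theories. Their proof also shows that there are

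$$\prod_{i=0}^n\big(2^{2^i-1}+1\big)^{\binom ni}=2^{(1+o(1))3^n}$$

programs on $n$ atoms, modulo strong equivalence.

This count depends on rules that remove countermodels one at a time, such as

$$a\vee\neg a\vee b\vee\neg b\ \leftarrow\ c\wedge\neg d.$$

Their heads typically have about $2n/3$ literals, half of them negated. It is therefore natural to ask how many programs remain when heads are restricted, and in particular how many normal programs there are. To our knowledge, this has not been asked before.

Put $\beta=3^n/\sqrt{\pi n}$. The table gives the leading term of the binary logarithm of the number of programs. The count of Cabalar and Ferraris is the entry $3^n$, and the other entries are proved below.

| Programs | Strong equivalence | Uniform equivalence |
|---|---|---|
| normal | $\frac32\beta$ | $\frac{3\sqrt3}{2\pi}\,3^n/n$ |
| normal, with choice rules | $\frac32\beta$ | $\frac32\beta$ |
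| disjunctive | $\sqrt3\,\beta$ | $\frac{3\sqrt3}{2\pi}\,3^n/n$ |
| arbitrary | $3^n$ | $\sqrt3\,\beta$ |

Thus, if there are $D$ disjunctive programs modulo strong equivalence, there are $D^{\sqrt3/2+o(1)}$ normal ones. We also locate the point where the difference appears:

> modulo strong equivalence, longer heads change the leading term for normal programs exactly when their length reaches order $\sqrt n$.

Informally, a head of length $k$ can record the size of a set of atoms with an error of about $n/k$. This is useful only if the error is no larger than $\sqrt n$, the usual fluctuation of that size.

The closest earlier work concerns classical logic. Kleitman (1969) proved that the logarithm of the number of antichains on $n$ points, or of monotone Boolean functions, is asymptotic to $\binom n{\lfloor n/2\rfloor}$. The two entries $\sqrt3\beta$ follow fairly directly from this theorem. Alekseev (1989) obtained the same formula for Horn functions; see also Pippenger (1999), and Balogh and Wagner (2017) for union-free families. Alekseev's theorem applies to a larger class, which includes the CNFs with $o(\sqrt n/\log^2n)$ positive literals per clause. For such CNFs we show that the exact range of validity is $o(\sqrt n)$, and we find the order of growth beyond it.

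Section 2 fixes notation and states the two main theorems. Sections 3 and 4 prove the upper and lower bounds for strong equivalence. Section 5 treats uniform equivalence, and Section 6 the classical case.

## 2 Preliminaries

Throughout, $\Sigma$ is a signature of $n$ atoms and $\log$ is binary. We write $\subset$ for proper inclusion, and $a\sim b$ for $a/b\to1$.

### 2.1 Logic of here-and-there

An *interpretation* is a pair $u=(X,Y)$ with $X\subseteq Y\subseteq\Sigma$. The atoms of $X$ are *true*, those of $Y-X$ are *undefined*, and the others are *false*. It is *total* if $X=Y$. It satisfies the literal $a$ if $a\in X$, and the literal $\neg a$ if $a\notin Y$. We say that $(X',Y')$ *extends* $(X,Y)$ if $X\subseteq X'\subseteq Y'\subseteq Y$.

An interpretation is *balanced* if the numbers of true, undefined and false atoms are all within $n^{2/3}$ of $n/3$. By Hoeffding's inequality, a proportion of at most $6e^{-2n^{1/3}}$ of the $3^n$ interpretations is unbalanced. Together with Stirling's formula, this gives

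$$\max_j\binom nj2^{n-j}\sim\tfrac32\beta,\qquad \sum_m\binom nm\binom m{\lfloor m/2\rfloor}\sim\sqrt3\,\beta. \tag{1}$$

More precisely, for fixed $\theta$, the number of interpretations with $\lfloor n/3+\theta\sqrt n\rfloor$ undefined atoms is asymptotic to $\frac32\beta e^{-9\theta^2/4}$.

### 2.2 Logic programs

A *rule* is an implication from a conjunction of literals, its *body*, to a possibly empty disjunction of literals, its *head*. A *program* is a set of rules. An interpretation *violates* a rule if it satisfies every literal of the body and none of the head.

Let $V(\Pi)$ be the set of interpretations that violate some rule of $\Pi$. Then $(X,Y)$ is a *model* of $\Pi$ if neither $(X,Y)$ nor $(Y,Y)$ belongs to $V(\Pi)$, and $Y$ is a *classical model* if $(Y,Y)$ is a model.

For $u=(X,Y)$, put

$$\mathit{body}(u)=\bigwedge_{b\in X}b\ \wedge\bigwedge_{c\in\Sigma-Y}\neg c.$$

This is the body of the rule $r_{X,Y}$ of Cabalar and Ferraris (2007). It is satisfied precisely by the extensions of $u$ (their Lemma 3).

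Two programs are *strongly equivalent* if they have the same answer sets whenever the same theory is added to both. They are *uniformly equivalent* if this holds whenever the same set of atoms is added as facts. We use two known characterizations.

- Programs are strongly equivalent iff they have the same models (Lifschitz et al. 2001).
- Let $\mathcal A_Y$ be the family of maximal sets among those $X\subset Y$ for which $(X,Y)$ is a model. Programs over a finite signature are uniformly equivalent iff they have the same classical models and the same families $\mathcal A_Y$ (Eiter and Fink 2003; Pearce and Valverde 2004; see also Fink 2011, Theorem 1).

**Definition 1.** Let $1\le h\le n$ and $0\le g\le n$. An *$(h,g)$-program* is a program in which every head has at most $h$ atoms and at most $g$ negated atoms. Bodies are unrestricted. We write $S(h,g)$ and $U(h,g)$ for the logarithms of the numbers of $(h,g)$-programs over $\Sigma$, modulo strong and uniform equivalence respectively.

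Normal programs are the $(1,0)$-programs, and disjunctive programs are the $(n,0)$-programs. A *choice rule* has a head of the form $a\vee\neg a$. In the main results, $h$ and $g$ may depend on $n$.

**Theorem 1 (Strong equivalence).** *Let $k=\min(h,g)$. Then $S(h,g)=\Theta\big((\sqrt n+k)\,3^n/n\big)$. Moreover:*

1. *$S(h,g)\sim\frac32\beta$ if and only if $h+g=o(\sqrt n)$.*
2. *If $k=o(\sqrt n)$ and $\max(h,g)/\sqrt n\to\infty$, then $S(h,g)\sim\sqrt3\,\beta$.*
3. *If $k/\sqrt n\to\infty$ and $k=o(n)$, then $S(h,g)$ lies between $(3/e-o(1))\,k3^n/n$ and $(3+o(1))\,k3^n/n$.*

**Theorem 2 (Uniform equivalence).** *For every $h\geq1$:*

1. *$U(h,0)\sim\frac{3\sqrt3}{2\pi}\,3^n/n$.*
2. *If $1\le g=o(\sqrt n)$, then $U(h,g)\sim\frac32\beta$.*
3. *If $g/\sqrt n\to\infty$, then $U(h,g)\sim\sqrt3\,\beta$.*

## 3 Proving the upper bounds by covering with cones

We first solve a counting problem about words. Fix $q\in\{1,2\}$. A *word* is an element of $\{*,1,\dots,q\}^m$, and its *level* is its number of stars. A word *extends* $u$ if it results from $u$ by filling some stars, possibly none, with values. A word of a set is *minimal* if it extends no other word of the set.

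**Definition 2.** Let $H$ be a set of at most $k$ starred positions of a word $u$. The extensions of $u$ that keep a star at every position of $H$ form a *$k$-cone* with *apex* $u$.

Level $j$ has $N_j=\binom mjq^{m-j}$ words, and this sequence is unimodal. Put

$$N=(q+1)^m,\qquad W=\max_jN_j=\Theta(N/\sqrt m),\qquad B=W+(q+1)kN/m.$$

Call a word *typical* if its level is at least $\mu=\lceil m/(q+1)-m^{2/3}\rceil$. At most $Ne^{-2m^{1/3}}$ words are not typical. For a set $K$ of words, let $x_j(K)$ be the proportion of level $j$ that belongs to $K$.

The first lemma uses the random chains of Lubell (1966).

**Lemma 1.** *Let $K$ be a set of typical words, each of which is the apex of a $k$-cone containing at most $t$ words of $K$. For $1\le r\le\mu$ and every nonnegative unimodal sequence $(a_j)$,*

$$\Big(1-t\Big/\binom\mu r\Big)\sum_ja_jx_j(K)\ \le\ r\Big(\max_ja_j+\frac k\mu\sum_ja_j\Big).$$

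*Proof.* Every set $\{j:a_j>y\}$ is an interval. By integration over $y$, it is enough to treat the case where $(a_j)$ is the indicator of an interval $J$. For each $u\in K$, fix a cone as in the hypothesis, and let $H(u)$ be its set of protected positions.

Build a random chain $w_m,\dots,w_0$. Start with the word that has only stars, and at each step fill a uniformly chosen star with a uniformly chosen value. Call $w_j$ *marked* if $j\in J$ and $w_j\in K$. As $w_j$ is uniform on its level, the expected number of marked words is $\sum_{j\in J}x_j(K)$.

For a marked word $u$, let $u'$ be the $r$-th marked word after it. There are three cases.

- *The word $u'$ does not exist.* This happens for at most $r$ marked words.

- *The word $u'$ is in the cone of $u$.* Condition on the chain passing through $u$, of level $j$. A given extension of level $j-i$ lies on the chain with probability at most $1/\binom ji$. If that extension is $u'$, then $i\ge r$ and $j-i\ge\mu\ge r$, so $\binom ji\ge\binom\mu r$. Hence this case has conditional probability at most $t/\binom\mu r$.

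- *The word $u'$ is outside the cone of $u$.* Then some step from $w_j$ to $w_{j-1}$, between $u$ and $u'$, fills a position of $H(u)$. Here $j\in J$, $j\ge\mu$, and $u$ is one of the last $r$ marked words among $w_m,\dots,w_j$. Given $w_m,\dots,w_j$, the next step fills a protected position of any one of these words with probability at most $k/\mu$. So the expected number of marked words in this case is at most $rk|J|/\mu$.

Adding the three bounds gives the inequality. ∎

The next lemma follows the container method of Kleitman and Winston (1982), applied in two rounds as in Balogh et al. (2016). Here the description of a set consists of whole cones. The terms $o(\cdot)$ in the lemma and its proof refer to the limit $m\to\infty$, $k/m\to0$.

**Lemma 2.** *There is a family of $2^{o(B)}$ triples $(D,K,E)$ of sets of words with the following properties.*

(a) *For every union $C$ of $k$-cones, there is a triple such that $D\subseteq C\subseteq D\cup K\cup E$ and all minimal words of $C$ are in $K\cup E$.*

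(b) *In every triple, $|E|=o(B)$, and every nonnegative unimodal sequence $(a_j)$ satisfies*
$$\sum_ja_jx_j(K)\le(1+o(1))\Big(\max_ja_j+\frac{(q+1)k}m\sum_ja_j\Big).$$

*In particular, $|K|\le(1+o(1))B$, and there are at most $2^{(1+o(1))B}$ unions of $k$-cones.*

*Proof.* Let $\Lambda=\sum_{i\le k}\binom mi$, so that $\log\Lambda=o(m)$. Put $t_1=m^2$ and $t_2=\sqrt{m\log(em\Lambda)}$. Then $t_2=o(m)$ and $\log(et_2\Lambda)=o(t_2)$.

Given $C$, start with $D=\emptyset$ and with the set $K_0$ of all typical words. Round $i=1,2$ has two steps.

1. While some $k$-cone contained in $C$ has its apex in $K_{i-1}$ and contains more than $t_i$ words of $K_{i-1}-D$, select it and add it to $D$.
2. Let $K_i$ consist of the words of $K_{i-1}-D$ that are the apex of some $k$-cone with at most $t_i$ words in $K_{i-1}-D$. This cone need not be contained in $C$.

Finally, put $K=K_2$, and let $E$ consist of the words that are not typical and the apexes of the selected cones. The triple depends only on the cones selected in each round.

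Every $u\in C$ is the apex of a $k$-cone contained in $C$: take a cone of $C$ containing $u$, and keep its protected positions. Suppose that $u$ is typical and outside $D$ at the end of round $i$. By induction $u\in K_{i-1}$. Its cone is not eligible for selection, so $u\in K_i$. This proves the inclusions in (a). A minimal word of $C$ that lies in $D$ must be the apex of a selected cone, which completes (a).

Lemma 1 applies to $K_1$ with $r=3$ and $a_j=N_j$, and gives $|K_1|\le4B$ eventually. It applies to $K_2$ with $r=1$, and gives the inequality in (b).

It remains to count the selections. Round 1 selects at most $N/m^2$ cones out of at most $4^m$, which takes $O(N/m)=o(B)$ bits. Round 2 selects at most $4B/t_2$ cones out of at most $4B\Lambda$, which takes at most

$$(4B/t_2)\log(et_2\Lambda)=o(B)$$

bits. The same bounds on the numbers of cones show that $|E|=o(B)$.

For the last sentence of the lemma, take $a_j=N_j$ in (b), and note that $C$ is determined by its triple and by $C\cap(K\cup E)$. ∎

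There are three ways of reading interpretations as words, and in all of them stars stand for undefined atoms. The set of all interpretations gives $q=2$ and $m=n$. A *$Y$-fibre*, consisting of the interpretations with a given $Y$, gives $q=1$ and $m=|Y|$, and filling a star makes the atom true. An *$X$-fibre* gives $q=1$ and $m=n-|X|$, and filling a star makes the atom false.

**Lemma 3.** *If $\Pi$ is an $(h,g)$-program, then $V(\Pi)$ is a union of $(h+g)$-cones. Within each $Y$-fibre it is a union of $h$-cones, and within each $X$-fibre it is a union of $g$-cones.*

*Proof.* Suppose that $u$ violates a rule. Every extension of $u$ still satisfies the body. A head literal $a$ becomes satisfied only if $a$ changes from undefined to true, and a head literal $\neg a$ only if $a$ changes from undefined to false. It suffices to protect the undefined head atoms for which the relevant change is possible. ∎

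*Proof of the upper bounds in Theorem 1.* The set $V(\Pi)$ determines the models of $\Pi$. If $h+g=o(\sqrt n)$, Lemma 2 with $q=2$, together with (1), gives $S(h,g)\le(\frac32+o(1))\beta$.

Next suppose that $k=\min(h,g)=o(n)$. Use $Y$-fibres if $k=h$, and $X$-fibres otherwise. Fibres with $m<n/2$ contain $o(\beta)$ interpretations in all. Applying Lemma 2 to each of the others,

$$S(h,g)\le(1+o(1))\sum_{m\ge n/2}\binom nm\left(\binom m{\lfloor m/2\rfloor}+\frac{2k2^m}m\right)+o(\beta)\ \sim\ \sqrt3\,\beta+\frac{3k3^n}n.$$

This gives the upper bounds in parts 2 and 3. For some constant $\delta>0$, the same estimate holds up to a constant factor whenever $k\le\delta n$. For $k>\delta n$, the trivial bound $S(h,g)\le3^n$ has the required order. ∎

## 4 Proving the lower bounds by shortening heads

We would like to shorten the heads of the rules $r_{X,Y}$ and still remove interpretations independently of each other. There are two obstacles. The first is that a shortened rule may lose classical models. For instance, if $\Sigma=\{a,b,c\}$, dropping $\neg a$ from

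$$b\wedge\neg c\to a\vee\neg a$$

removes the classical model $\{b\}$, and with it the whole $Y$-fibre of $\{b\}$. The second is that the shortened rule is violated by many proper extensions of $(X,Y)$.

To overcome the second obstacle, we store in the head an estimate of the size of a set. The estimator is of the extreme-value kind introduced by Flajolet and Martin (1985) and Cohen (1997), with $k$-element subsets in the place of single elements. The use of random clauses of width about $\sqrt n$ goes back to Talagrand (1996).

**Definition 3.** For $k\ge1$, give each $k$-element set $H\subseteq\Sigma$ an independent random integer label $\ell(H)\ge k-1$, with

$$\Pr[\ell(H)<j]=\exp\Big(-1\Big/\binom jk\Big)\qquad(j\ge k).$$

For $|A|\ge k$, let $\ell(A)$ be the largest label of a $k$-element subset of $A$, and let $H(A)$ be a subset with that label. For $k=0$, put $\ell(A)=0$ and $H(A)=\emptyset$.

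The property that we need is immediate:

$$H(A)\subseteq A'\subseteq A\quad\text{implies}\quad\ell(A')=\ell(A). \tag{2}$$

**Lemma 4.** *Let $|A|=m\ge k\ge1$. Then:*

(a) $\Pr[\ell(A)<j]=\exp\big(-\binom mk/\binom jk\big)$ *for $j\ge k$;*

(b) $\Pr[\ell(A)=m]\ge k/(e(m+1))$;

(c) $\Pr[\,|\ell(A)-m|>d\,]\le2e^{-kd/(m+d)}$ *for integers $0\le d\le m-k$.*

*Proof.* Part (a) follows from independence. By (a), the probability in (b) equals $e^{-1}(e^{k/(m+1)}-1)$.

For (c), use $1-e^{-x}\le x$ for the upper tail and $e^{-x}\le1/x$ for the lower tail. The two tails are then at most

$$\binom mk\Big/\binom{m+d}k\le\Big(\frac m{m+d}\Big)^k\qquad\text{and}\qquad\binom{m-d}k\Big/\binom mk\le\Big(1-\frac dm\Big)^k.\qquad∎$$

**Lemma 5.** *For $u=(X,Y)$, define $A(u)$ in one of the following ways:*

(a) *$A(u)=\Sigma-X$, provided that $k<h$;*

(b) *$A(u)=Y$, provided that $k\le g$;*

(c) *$A(u)=Y-X$, provided that $k<h$ and $k\le g$.*

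*For a function $\varphi:\mathbb Z\to\mathbb Z$, let*

$$I_\varphi=\{u:\ |A(u)|\ge k,\ \ |Y-X|=\varphi(\ell(A(u)))\}.$$

*Then $S(h,g)\ge(1-o(1))\,\mathbb E|I_\varphi|-o(\beta)$.*

*Proof.* Fix $\varepsilon>0$. Choose a constant $r$, put $s=\lceil3^r/\sqrt r\rceil$, and fix $s$ disjoint blocks of $r$ atoms each. Call $u=(X,Y)$ *good* if $Y$ meets every block, and meets some block in exactly one atom, which is undefined. Choose such an atom and call it $a_u$.

A uniformly random interpretation fails to be good with probability at most

$$s3^{-r}+(1-r3^{-r})^s\le r^{-1/2}+3^{-r}+e^{-\sqrt r}.$$

Take $r$ so large that this is less than $\varepsilon$.

Now condition on values of $|X|$ and $|Y|$ that make $u$ balanced. As $n\to\infty$, the values of the $rs$ fixed atoms converge to the uniform distribution, uniformly over these conditions. So eventually the conditional probability of being good is at least $1-\varepsilon$. Since $\Pr[u\in I_\varphi]$ depends only on $|X|$ and $|Y|$, there is a labelling for which the set $I$ of good members of $I_\varphi$ satisfies

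$$|I|\ge(1-\varepsilon)\,\mathbb E|I_\varphi|-o(\beta).$$

For $u\in I$, let $\rho_u$ be the rule with body $\mathit{body}(u)$ and the following head. It contains $a_u$. In cases (a) and (c) it also contains the atoms of $H(A(u))$, and in cases (b) and (c) it contains their negations. This is an $(h,g)$-rule, and $u$ violates it.

We claim that every other $v=(X',Y')\in I$ is a model of $\rho_u$. If $(Y',Y')$ satisfies the body, then $Y'\subseteq Y$. As $Y'$ meets the block of $a_u$, it contains $a_u$. Hence $(Y',Y')$ does not violate $\rho_u$.

If $v$ itself violates $\rho_u$, then $v$ extends $u$, and in each of the three cases

$$H(A(u))\subseteq A(v)\subseteq A(u).$$

By (2) and the definition of $I_\varphi$, the interpretations $u$ and $v$ have equally many undefined atoms. Since $v$ extends $u$, they are equal. This proves the claim.

For $J\subseteq I$, the countermodels of $\{\rho_u:u\in J\}$ that belong to $I$ are therefore exactly the members of $J$. Thus $S(h,g)\ge|I|$, and $\varepsilon$ was arbitrary. ∎

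*Proof of the lower bounds in Theorem 1.* We apply Lemma 5 four times.

*Normal programs.* Take case (b) with $k=0$ and $\varphi=\lfloor n/3\rfloor$. By (1), $S(h,g)\ge(\frac32-o(1))\beta$ for all $h$ and $g$. This completes the "if" direction of part 1.

*Part 2.* Take $k=\min(\max(h,g)-1,\lfloor n^{2/3}\rfloor)$ and $\varphi(\ell)=\lfloor\ell/2\rfloor$. Use case (a) if $h\ge g$, and case (b) otherwise. For a set $A$ of size $m\ge n/2$, the number of $u\in I_\varphi$ with $A(u)=A$ is $\binom m{\lfloor\ell(A)/2\rfloor}$.

Put $d=\lceil n^{3/4}/\sqrt k\rceil$. Then $d=o(\sqrt n)$ and $kd/n\to\infty$. By Lemma 4(c), with probability $1-o(1)$ we have $|\ell(A)-m|\le d$, and in that event the binomial coefficient is $(1-o(1))\binom m{\lfloor m/2\rfloor}$. By (1),

$$\mathbb E|I_\varphi|\ge(\sqrt3-o(1))\beta. \tag{3}$$

*Part 3 and the order of growth.* Suppose that $\min(h,g)\ge\sqrt n$. Take case (c) with $k=\min(h-1,g,\lfloor n/4\rfloor)$ and $\varphi(\ell)=\ell$. By Lemma 4(b), each balanced interpretation belongs to $I_\varphi$ with probability at least $(3/e-o(1))k/n$. This proves the lower bound in part 3. Together with the bound for normal programs, it also gives the order of growth for all $h$ and $g$.

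*The "only if" direction of part 1.* If $h+g$ is not $o(\sqrt n)$, then for some $\alpha>0$ and infinitely many $n$, case (a) or (b) is available with $k=\lfloor\alpha\sqrt n\rfloor$. Consider only these $n$. Put $m_0=\lfloor2n/3\rfloor$ and $j_\theta=\lfloor n/3+\theta\sqrt n\rfloor$. For a constant $\theta>0$, let

$$\varphi(\ell)=\begin{cases}j_\theta&\text{if }\ell\ge m_0,\\ j_{-\theta}&\text{otherwise.}\end{cases}$$

Let $u$ be uniform among the interpretations with $j_\theta$ undefined atoms. Then $|A(u)|-j_\theta$ is binomial with parameters $n-j_\theta$ and $1/2$. Hence $(|A(u)|-2n/3)/\sqrt n$ converges in distribution to $\theta/2+G$, where $G$ is normal with mean $0$ and variance $1/6$.

For $m=2n/3+z\sqrt n$ with $z$ bounded, $\binom mk/\binom{m_0}k\sim e^{3\alpha z/2}$. By Lemma 4(a), the probability that $\ell(A(u))\ge m_0$ therefore tends to

$$p(\theta)=\mathbb E\big[1-\exp(-e^{3\alpha(\theta/2+G)/2})\big].$$

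The same calculation applies to $-\theta$, and so

$$\mathbb E|I_\varphi|\sim\tfrac32\beta\,e^{-9\theta^2/4}\big(1+p(\theta)-p(-\theta)\big).$$

The expression under the expectation defining $p$ has a positive and bounded derivative in $\theta$, so $p'(0)>0$. For small $\theta$, the factor that multiplies $\frac32\beta$ is thus a constant greater than $1$. ∎

## 5 Uniform equivalence

A class of uniform equivalence is determined by the set $M$ of classical models, which takes $2^n$ bits, and by the antichains $\mathcal A_Y$. By Kleitman's theorem, an antichain on $m$ points takes $(1+o(1))\binom m{\lfloor m/2\rfloor}$ bits. With (1), this already proves the upper bound in part 3 of Theorem 2.

*Proof of Theorem 2, part 1.* For the lower bound, put $j=\lfloor2n/3\rfloor$. Let $I$ consist of the interpretations with $|Y|=j$ and $|X|=\lfloor j/2\rfloor$. By Stirling's formula, $|I|\sim\frac{3\sqrt3}{2\pi}3^n/n$.

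For $J\subseteq I$, form the normal program with the following rules:

- $\mathit{body}(Y,Y)\to\bot$, for each $Y$ with $|Y|\ne j$;
- $\mathit{body}(X,Y)\to a$, with some $a\in Y-X$, whenever $(X,Y)\in J$, or $|Y|=j$ and $\lfloor j/2\rfloor<|X|<j$.

Among the interpretations with $|Y'|=j$, a rule of the second kind is violated only by pairs $(X',Y)$ with $X\subseteq X'\subset Y$. So for $(X,Y)\in I$ we have $X\in\mathcal A_Y$ iff $(X,Y)\notin J$. Hence $U(h,0)\ge|I|$.

For the upper bound, let $\Pi$ be disjunctive. If $Y'\subset Y$ are both in $M$, then $(Y',Y)$ is a model, since otherwise Lemma 3 with $g=0$ would put $(Y',Y')$ in $V(\Pi)$. For $Y\in M$, define

$$\mathcal Z_Y=\{X\subset Y:\ \text{no }Y'\in M\text{ satisfies }X\subseteq Y'\subset Y\}.$$

By maximality, a member of $\mathcal A_Y-\mathcal Z_Y$ belongs to $M$. Therefore $\mathcal A_Y$ consists of the maximal members of

$$(\mathcal A_Y\cap\mathcal Z_Y)\cup\{Y'\in M:Y'\subset Y\}.$$

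Given $M$, it can thus be specified with $|\mathcal Z_Y|$ bits.

Let $M^*$ consist of those $Y\in M$ for which $|Y|$ is within $n^{2/3}$ of $2n/3$ and $|\mathcal Z_Y|\ge2^{|Y|}/n^2$. The remaining sets $Y$ take $O(3^n/n^2)$ bits in all. We claim that

$$\sum_{Y\in M^*}1\Big/\binom n{|Y|}\le1+o(1). \tag{4}$$

Fix $Y\in M^*$. The family $\mathcal D=\{Y-X:X\in\mathcal Z_Y\}\cup\{\emptyset\}$ is closed under subsets. Let $r=\lfloor n^{1/4}\rfloor$, and let $R_1,\dots,R_r$ be independent random subsets of $Y$, each containing every atom independently with probability $1-2^{-1/r}$. Their union is a uniform subset of $Y$, so

$$n^{-2}\le\Pr[R_1\cup\dots\cup R_r\in\mathcal D]\le\Pr[R_1\in\mathcal D]^r.$$

Hence $R_1\in\mathcal D$ with probability $1-o(1)$. Also with probability $1-o(1)$, the size of $R_1$ is at least $d=\lceil2n^{2/3}\rceil$, because its mean has order $n^{3/4}$. It follows that a uniform $d$-element subset of $Y$ belongs to $\mathcal D$ with probability $1-o(1)$.

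Now take a uniformly random maximal chain of subsets of $\Sigma$, and condition on its passing through $Y$. With probability $1-o(1)$, none of the $d$ sets just below $Y$ is in $M$. In that event, $Y$ is the smallest member of $M^*$ on the chain. These events are disjoint for different $Y$, which proves (4).

By (4) and (1), $\sum_{Y\in M^*}2^{|Y|}\le(\frac32+o(1))\beta$. By Kleitman's theorem, each $Y\in M^*$ takes at most $(1+o(1))2^{|Y|}\sqrt{3/(\pi n)}$ bits. The total is $(1+o(1))\frac{3\sqrt3}{2\pi}3^n/n$. ∎

*Proof of the lower bounds in parts 2 and 3.* For part 2, take $k=0$ and $j(Y)=\lfloor n/3\rfloor$. For part 3, take $k=\min(g-1,\lfloor n^{2/3}\rfloor)$ and $j(Y)=\lfloor\ell(Y)/2\rfloor$. For each non-total $u=(X,Y)$ with $|Y|\ge k$, choose $a\in Y-X$, and let $\rho_u$ be

$$\mathit{body}(u)\to a\vee\neg a\vee\bigvee_{b\in H(Y)}\neg b.$$

In part 2 this is a choice rule. Any $(X',Y')$ that violates it is a non-total extension of $u$, and has $j(Y')=j(Y)$ by (2).

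Among these $u$, let $I$ consist of those with $|Y-X|=j(Y)$, and $L$ of those with $|Y-X|<j(Y)$. For $J\subseteq I$, the countermodels of $\{\rho_u:u\in L\cup J\}$ are exactly the members of $L\cup J$. So for $(X,Y)\in I$ we have $X\in\mathcal A_Y$ iff $(X,Y)\notin J$, and $U(h,g)\ge|I|$.

In part 2, $|I|\sim\frac32\beta$. In part 3, the calculation of (3) provides a labelling with $|I|\ge(\sqrt3-o(1))\beta$. ∎

*Proof of the upper bound in part 2.* We apply Lemma 2 in two directions, to all fibres with $m\ge n/2$.

- In each $X$-fibre, apply it to $V(\Pi)$ with $k=g$. Let $K$ be the union of the resulting sets $K$.
- In each $Y$-fibre, apply it with $k=0$ to the set of all extensions of the pairs $(X,Y)$ with $X\in\mathcal A_Y$. These pairs are the minimal words of that set. Let $K'$ be the union of the resulting sets $K$.

Let $E$ be the union of all the resulting sets $E$ and of the fibres that were left out. In each fibre $B=O(2^m/\sqrt n)$. Hence the triples take $o(\beta)$ bits in all, and $|E|=o(\beta)$.

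The triples determine $V(\Pi)$ outside $K\cup E$. If we also specify $M$, and specify $V(\Pi)$ on $(K\cap K')\cup E$, then we know which members of $K'\cup E$ are models. All pairs $(X,Y)$ with $X\in\mathcal A_Y$ lie in $K'\cup E$, so we recover the families $\mathcal A_Y$ by taking maximal non-total models there. It therefore suffices to prove that

$$|K\cap K'|\le(\tfrac32+o(1))\beta.$$

Classify interpretations by their numbers $t$ and $f$ of true and false atoms. Write $t=n/3+\xi\sqrt n$ and $f=n/3+\zeta\sqrt n$, and fix a constant $c$. In every fibre, the corresponding set $K$ or $K'$ has density $O(1/\sqrt n)$. By Chebyshev's inequality, the members of $K\cap K'$ with $|\xi|>c$ or $|\zeta|>c$ number $O(\beta/c^2)$.

In the window $|\xi|,|\zeta|\le c$, let $x(t,f)$ be the proportion of the class $(t,f)$ that lies in $K\cap K'$. Apply Lemma 2(b) to the indicator of an interval of length $O(\sqrt n)$, and average over fibres. Since $g=o(\sqrt n)$, every row sum and every column sum of $x$ in the window is at most $1+o(1)$.

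Put $T=\frac{3\sqrt3}{2\pi}3^n/n$. By Stirling's formula, uniformly in the window, the class $(t,f)$ has size

$$(1+o(1))\,T\,e^{-\frac32(\xi^2+\zeta^2+(\xi+\zeta)^2)}\ \le\ (1+o(1))\,T\,\frac{e^{-3\xi^2}+e^{-3\zeta^2}}2.$$

Using the row sums for the first term and the column sums for the second, the window contributes at most

$$(1+o(1))\,T\sum_te^{-3\xi^2}\ \sim\ T\sqrt{\pi n/3}\ =\ \tfrac32\beta.$$

Letting $c\to\infty$ completes the proof. ∎

## 6 The classical case

The same tools determine the range of the formula of Kleitman and Alekseev for CNFs.

**Theorem 3.** *For $0\le k\le n$, let $F(k)$ be the logarithm of the number of Boolean functions of $n$ variables that have a CNF with at most $k$ positive literals per clause. Then $F(k)=\Theta\big((\sqrt n+k)2^n/n\big)$, and $F(k)\sim\binom n{\lfloor n/2\rfloor}$ if and only if $k=o(\sqrt n)$.*

*Proof.* Read assignments as words with $q=1$, with stars for false variables. The sets that falsify a non-tautological clause with at most $k$ positive literals are exactly the $k$-cones. The upper bounds follow from Lemma 2, together with the trivial bound $2^n$.

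For the lower bounds, identify an assignment with its set $A$ of false variables. Consider the sets with $|A|\ge k$ and $|A|=\varphi(\ell(A))$. By (2), the clause

$$\bigwedge_{b\notin A}b\to\bigvee_{a\in H(A)}a$$

is falsified by $A$ and by no other such set. So $F(k)$ is at least the expected number of these sets.

Taking $k=0$ and $\varphi=\lfloor n/2\rfloor$ gives $\binom n{\lfloor n/2\rfloor}$. Taking $\varphi(\ell)=\ell$ gives $\Omega(k2^n/n)$ for $1\le k\le n/4$, by Lemma 4(b). The order of growth follows because $F$ is monotone.

Finally, let $k=\lfloor\alpha\sqrt n\rfloor$ with $\alpha>0$. Put $\varphi(\ell)=\lfloor n/2+\theta\sqrt n\rfloor$ if $\ell\ge\lfloor n/2\rfloor$, and $\varphi(\ell)=\lfloor n/2-\theta\sqrt n\rfloor$ otherwise. By Lemma 4(a), the ratio of the expected number of sets to $\binom n{\lfloor n/2\rfloor}$ tends to

$$e^{-2\theta^2}\big(1-\exp(-e^{2\alpha\theta})+\exp(-e^{-2\alpha\theta})\big).$$

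This equals $1+4\alpha\theta/e+O(\theta^2)$, which exceeds $1$ for small $\theta>0$. By monotonicity, the asymptotic formula fails whenever $k$ is not $o(\sqrt n)$. ∎

## 7 Conclusions

We have extended the count of Cabalar and Ferraris to programs with restricted heads, and the two notions of equivalence rank the usual language extensions in opposite orders. Modulo strong equivalence, choice rules leave the leading term for normal programs unchanged, while unrestricted disjunction multiplies it by $2/\sqrt3$. Modulo uniform equivalence, disjunction of any length leaves it unchanged, while choice rules multiply it by a factor of order $\sqrt n$.

These results concern the logarithms of the counts, and they place no bound on the number of rules. Two questions about the leading terms remain open. The first is to find the exact constant when a bound on the heads is a fixed multiple of $\sqrt n$. The second is to close the gap between $3/e$ and $3$ in part 3 of Theorem 1.
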